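# On Error Exponents of Almost-Fixed-Length Gaussian Feedback Codes with a Hard Energy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lalitha and Javidi showed that on a discrete memoryless channel, a finite Burnashev exponent is reached by codes that rarely exceed a nominal length $\ell$ and never exceed $K\ell$, for some finite $K$. We show that this fails on the Gaussian channel with noiseless feedback when each message has an almost-sure energy budget $\ell P$. For this model we determine the optimal error exponent at every positive rate below capacity and every $K>1$, in the limit where the exponent of the overrun probability tends to zero. We also find the variable-length reliability function explicitly. It is finite, it equals the infinite-bandwidth sphere packing exponent up to a critical rate, and it exceeds the exponent with deadline $K\ell$ by $\Theta(1/K)$. If instead the budget is proportional to the stopping time, the variable-length reliability is $2(e^{2C}-e^{2R})$ and a finite $K$ suffices.

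## I. Introduction

Feedback leaves the capacity of the additive white Gaussian noise channel unchanged, and its effect on the error probability depends on how energy is counted. When only the expected energy is limited, the error probability can decay doubly exponentially [1], [2], because the transmitter may spend a huge amount of energy on rare noise sequences. A transmitter with a fixed battery cannot do this. Pinsker [3] proved that under an almost-sure energy constraint, fixed-length feedback codes obey the sphere packing bound.

On a discrete memoryless channel (DMC), a random stopping time overcomes the sphere packing bound, and Burnashev [4] found the resulting exponent. Lalitha and Javidi [5] observed that little randomness is needed. Their *almost-fixed-length* codes run past time $\ell$ with exponentially small probability and always stop by time $K\ell$. If Burnashev's exponent is finite, these codes reach it as the overrun exponent $\gamma$ tends to zero, once $K$ exceeds a constant that depends on the channel. Is a deadline linear in $\ell$ always enough to reach a finite variable-length exponent?

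We show that it is not, by solving the Gaussian problem with a fixed battery. An overrun then brings more time but no more energy. The extra time is useful because slow transmission costs less energy per nat. The transmitter must go fast enough to finish by time $\ell$ under typical noise. At every moment it must also hold enough energy to send the rest of the message slowly, should the noise turn bad. The reliability function is the best compromise between these two demands.

**Example 1.** Take signal-to-noise ratio $P=e^2-1$, so that the capacity is one nat, and rate $R\approx0.924$. Fixed-length codes have exponent at most about $0.006$. We will see that the variable-length exponent is about $0.39$, and that no finite $K$ reaches it.

Our contributions, for all rates $0<R<C$, are as follows.

- Under the fixed budget $\ell P$, we determine the almost-fixed-length reliability for every $K>1$ in the limit $\gamma\downarrow0$. It is the value of a deterministic problem of choosing a rate schedule. The converse holds even if the code stops by time $\ell$ with only a fixed positive probability.
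- Under the same budget, we determine the variable-length reliability function explicitly. Above a critical rate, the optimal schedule starts at constant speed and then accelerates without bound.
- We show that the gap between these two functions is of order exactly $1/K$.
- Under the budget $P\tau$, where $\tau$ is the stopping time, we determine the variable-length reliability and show that the conclusion of [5] is restored.

We do not determine the reliability at a fixed $\gamma>0$.

### A. Related Work

Fixed-length Gaussian feedback codes with an almost-sure energy constraint were studied by Pinsker [3], by Wyner [6], who truncated the Schalkwijk–Kailath scheme, and for two messages by Shepp et al. [7]. Schalkwijk and Barron [8] and Yamamoto and Itoh [9] gave variable-length schemes under a peak *power* constraint, where a longer transmission has more energy. Nakiboğlu and Gallager [10] found the variable-length reliability of DMCs under an *expected* cost constraint. Deadlines and overrun probabilities were studied in [5], [11]–[13]. We know of no earlier determination of the variable-length reliability of the Gaussian channel with a fixed almost-sure budget, with or without a deadline.

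Our scheme uses as a subroutine the linear recursion of [1], [2], truncated as in [6]. Its gain is tuned to an exponential moment of the energy, as in risk-sensitive control [14]. Our converse applies Pinsker's bound to the part of the code that remains after an initial segment. Splitting a code in this way goes back to the straight-line bound [15], and is used with feedback in [12] and [16]. The optimal schedule is a taut string, a form familiar from minimum-energy packet scheduling [17].

*Notation:* Logarithms are natural and $x_+=\max\{x,0\}$. We write
$$p(u)=e^{2u}-1$$
for the power at which the capacity equals $u$. Thus $C=\frac12\log(1+P)$ and $p(C)=P$.

Section II defines the classes of codes. Section III gives the results for a fixed budget, Section IV treats a growing budget, and Section V concludes. The proofs are in the Appendix.

## II. Types of Channel Codes

The channel is $Y_n=X_n+Z_n$, where the $Z_n$ are independent standard normal variables. Feedback is noiseless and has no delay.

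**Definition 1.** An $(\ell,M,\epsilon)$ *code* for a uniform message $W\in\{1,\dots,M\}$ consists of common randomness $U$, encoders $X_n=f_n(U,W,Y^{n-1})$, an almost surely finite stopping time $\tau$ of the filtration $\mathcal F_n=\sigma(U,Y^n)$, and a decision $\hat W$ computed from $(U,Y^\tau)$. We require $\Pr(\hat W\ne W)\le\epsilon$ and
$$\sum_{n\le\tau}X_n^2\le\ell P\quad\text{a.s.}\tag{1}$$

We set $X_n=0$ for $n>\tau$. Replacing by zero any input that would violate (1) changes the code only on a null set. We may therefore assume that (1) holds for every message and every output sequence.

**Definition 2.** The *reliability* of a class of codes at rate $R$ is the supremum of all $E$ such that, for all large $\ell$, the class contains an $(\ell,M,e^{-\ell E})$ code with $M\ge e^{\ell R}$.

### A. Fixed-Length Feedback Channel Codes

A fixed-length feedback (FLF) code has $\tau=\ell$. We need the sphere packing exponent for sending $\ell H$ nats in time $\ell T$ with energy $\ell B$. For $0<T<\infty$ and $H,B\ge0$, put $\tilde H=\frac T2\,p(H/T)$ and
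$$V(T,H,B)=\min_{v\ge1}\Big\{\Big(\sqrt{B/2}-\sqrt{v\tilde H}\Big)_+^2+\frac T2(v-1-\log v)\Big\}.\tag{2}$$
For $T=\infty$, put $\tilde H=H$ and
$$V(\infty,H,B)=\big(\sqrt{B/2}-\sqrt H\big)_+^2 .$$
We set $V=0$ when $B<0$. The function $V(1,R,P)$ is Shannon's sphere packing exponent [18], and $V(\infty,R,P)$ is its infinite-bandwidth version.

**Fact 1** (Shannon [18]). If $0\le r<\frac12\log(1+\rho)$, there is $c>0$ such that for all large $N$ some length-$N$ code without feedback has $\lceil e^{Nr}\rceil$ codewords, each of energy at most $N\rho$, and maximal error probability at most $e^{-cN}$.

**Fact 2** (Pinsker [3]). The reliability of FLF codes is at most $V(1,R,P)$.

### B. Variable-Length Feedback Channel Codes

A variable-length feedback (VLF) code satisfies $\mathbb E[\tau]\le\ell$. We denote the reliability of this class by $\mathcal E_{\rm VLF}(R)$.

### C. Almost-Fixed-Length Feedback Channel Codes

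**Definition 3** (after [5]). For $\gamma>0$ and real $K>1$, a code is a $(\gamma,K)$ almost-fixed-length feedback (AFLF) code if
$$\Pr(\tau>\ell)\le e^{-\gamma\ell},\qquad \tau\le K\ell\quad\text{a.s.}$$
The reliability of this class is $\mathcal E_{\rm AFLF}(R,\gamma,K)$, and
$$\mathcal E_{\rm AFLF}(R,0^+,K)=\sup_{\gamma>0}\mathcal E_{\rm AFLF}(R,\gamma,K).$$

**Remark 1.** The last quantity corresponds to the regime called $\gamma=0$ in [5, Theorem 1]. We use a limit because setting $\gamma=0$ literally would leave the overrun probability unconstrained.

## III. Rate-Reliability of Almost-Fixed-Length Feedback Codes

**Definition 4.** A *schedule* of rate $R$ is a measurable function $w:[0,1]\to[0,\infty)$ with $\int_0^1w=R$ and $\int_0^1p(w)<\infty$. The information and the energy that remain at time $t$ are
$$H_w(t)=\int_t^1w(x)\,dx,\qquad B_w(t)=P-\int_0^tp(w(x))\,dx .$$
For $1<K\le\infty$ define
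$$F_K(R)=\sup_w\ \min_{0\le t\le1}V\big(K-t,\,H_w(t),\,B_w(t)\big).\tag{3}$$
We call the inner minimum the *value* of $w$.

**Theorem 1.** Under constraint (1), for $0<R<C$ and $1<K<\infty$,
$$\mathcal E_{\rm AFLF}(R,0^+,K)=F_K(R),\qquad \mathcal E_{\rm VLF}(R)=F_\infty(R).$$

For $K=\infty$, problem (3) can be solved explicitly. Let
$$\psi(u)=\frac{p(u)}2-u,\qquad J(u)=\int_u^\infty\frac{dx}{\psi(x)^2}.$$

**Theorem 2** (Variable-length reliability). The equation
$$p(u)^2=2P\big(u-\psi(u)^2J(u)\big)$$
has a unique positive root $u_*$, and $u_*<C$. Put $R_*=2Pu_*^2/p(u_*)^2$. Then $R_*<C$, and under constraint (1) the following hold.

(i) For $0<R\le R_*$,
$$\mathcal E_{\rm VLF}(R)=\big(\sqrt{P/2}-\sqrt R\big)^2 .$$

(ii) For $u_*\le u<C$ we have $\mathcal E_{\rm VLF}(R(u))=E(u)$, where
$$E(u)=\frac{P/p(u)-1}{J(u)+1/\psi(u)},\qquad R(u)=u\big(1+E(u)J(u)\big).\tag{4}$$
Every rate in $[R_*,C)$ is of the form $R(u)$.

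**Theorem 3** (No finite deadline suffices). Under constraint (1), for $0<R<C$ there are $c_1,c_2>0$, depending only on $R$ and $P$, such that for all $K>1$,
$$\frac{c_1}K\le\mathcal E_{\rm VLF}(R)-\mathcal E_{\rm AFLF}(R,0^+,K)\le\frac{c_2}K .$$

The three theorems are proved in Appendices E, F and G.

**Remark 2.** Taking $t=0$ and $t=1$ in (3) and using Jensen's inequality gives
$$F_K(R)\le\min\Big\{V(K,R,P),\ \tfrac12\big(P-p(R)\big)\Big\}.\tag{5}$$
In (4) we have $R(u)\ge u$ and $E(u)\ge c(C-u)$ for some $c>0$. Hence $\mathcal E_{\rm VLF}(R)$ is of order $C-R$ near capacity, as Burnashev's exponent is.

**Example 1 (Revisited).** Numerical evaluation gives $R_*\approx0.81$. At $u=0.9$ we find $J\approx0.067$, $R\approx0.924$ and $\mathcal E_{\rm VLF}(R)\approx0.39$. For $K=\infty$ the two bounds in (5) are about $0.68$ and $0.52$, so the intermediate times in (3) matter.

### A. Achievability: Construction of Almost-Fixed-Length Feedback Codes

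Given a schedule, cut the nominal length into many slots and the message into matching pieces.

(i) *Phase I:* In each slot, send the next piece with an ordinary block code at the scheduled power. Then send a one-bit flag saying whether the piece was decoded correctly. Stop after the last slot unless some flag reports an error.

(ii) *Phase II:* At the first reported error, abandon the schedule. Send all outstanding pieces with a linear feedback scheme that uses all the time left before the deadline.

The flags also use a linear scheme. A flag typically costs $o(\ell)$ energy, and it can be misread only if the battery runs out. One reserve of energy therefore protects all the flags as well as Phase II.

**Proposition 1.** Let $0<R<C$, $1<K<\infty$ and $0<E<F_K(R)$. There is $\gamma>0$ such that, for all large $\ell$, some $(\ell,M,e^{-\ell E})$ code with $M\ge e^{\ell R}$ is both a $(\gamma,K)$ AFLF code and a VLF code.

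The proof is in Appendix C.

### B. Converse for Almost-Fixed-Length Feedback Codes

A general code has no schedule, since its energy use depends on the message and the noise. We follow the posterior probability and the remaining energy of the true message, and extract a schedule from one typical sample path.

**Proposition 2** (Converse). Let $0<R<C$, $1<K\le\infty$ and $\eta_0>0$. Suppose that for infinitely many $\ell$ there is an $(\ell,M,e^{-\ell E})$ code with $M\ge e^{\ell R}$, $\tau\le K\ell$ a.s., and $\Pr(\tau\le\ell)\ge\eta_0$. Then $E\le F_K(R)$.

The proof is in Appendix D.

**Remark 3.** The argument of [5, Proposition 2] bounds the AFLF exponent by the smaller of two exponents: that of errors-and-erasures codes of length $\ell$, and that of fixed-length codes of length $K\ell$. Appendix H shows that the first tends to $2(P-p(R))$ as the erasure exponent tends to zero. The resulting bound is therefore $\min\{2(P-p(R)),V(K,R,P)\}$. Since $V(K,C,P)>0$, inequality (5) shows that near capacity this bound is at least four times the true exponent.

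## IV. Rate-Reliability When the Budget Grows with the Stopping Time

The gap in Theorem 3 is caused by the fixed battery. Suppose that (1) is replaced by
$$\sum_{n\le\tau}X_n^2\le P\tau\quad\text{a.s.},\tag{6}$$
and mark the corresponding reliabilities with a prime.

**Theorem 4.** For $0<R<C$,
$$\mathcal E'_{\rm VLF}(R)=2\big(P-p(R)\big)=2\big(e^{2C}-e^{2R}\big).$$
Moreover, $\mathcal E'_{\rm AFLF}(R,0^+,K)=\mathcal E'_{\rm VLF}(R)$ whenever
$$V\big(K-1,R,(K-1)P\big)\ge2\big(P-p(R)\big),$$
which holds for all sufficiently large $K$.

The proof is in Appendix H. Achievability uses the two-phase construction of [5], [9], and the converse follows the idea of [16].

## V. Conclusion and Future Work

Under a fixed almost-sure energy budget, rare overruns suffice to approach the variable-length exponent of the Gaussian channel, but overruns limited to a fixed multiple of $\ell$ do not. The loss is of order $1/K$ at every rate between zero and capacity. It vanishes for large finite $K$ when the budget grows with the stopping time. We leave open the exact reliability at a fixed overrun exponent $\gamma>0$, and the smallest sufficient $K$ under (6).

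## Appendix

### A. Properties of $V$ and $F_K$

It follows from (2) that $V$ is continuous for finite $T$, and continuous in $(H,B)$ for $T=\infty$. It is nonincreasing in $H$ and nondecreasing in $B$. It is nondecreasing in $T$, because $\tilde H$ is nonincreasing in $T$. Also $V(T,0,B)=B/2$ for $B\ge0$.

**Lemma 1.**

(i) For finite $T$,
$$e^{-2H/T}\,V(\infty,\tilde H,B)\le V(T,H,B)\le V(\infty,\tilde H,B),$$
and $H+H^2/T\le\tilde H\le He^{2H/T}$.

(ii) $0\le F_\infty(R)-F_K(R)\le c_2/K$ for all $K>1$, where $c_2$ depends only on $R$ and $P$.

(iii) $\limsup_{R'\uparrow R}F_K(R')\le F_K(R)$ for $1<K\le\infty$.

*Proof.* (i) The bounds on $\tilde H$ follow from the exponential series. The upper bound on $V$ is the choice $v=1$. For the lower bound put $y=\sqrt v-1$, so that $v-1-\log v\ge y^2$. With $d=(\sqrt{B/2}-\sqrt{v\tilde H})_+$, the Cauchy–Schwarz inequality gives
$$V(\infty,\tilde H,B)\le\big(d+y\sqrt{\tilde H}\big)^2\le\Big(1+\frac{2\tilde H}T\Big)\Big(d^2+\frac T2y^2\Big).$$
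The first factor equals $e^{2H/T}$.

(ii) By (i), $0\le V(\infty,H,B)-V(T,H,B)=O(1/T)$, uniformly over $H\le R$, $B\le P$ and $T\ge1$. For $K\ge2$ apply this with $T=K-t\ge K/2$. For $K<2$ use $0\le F_K\le F_\infty\le P/2$.

(iii) A schedule of rate $R'$ with positive value has $\int p(w)<P$. Adding the constant $d=R-R'$ to it raises $H_w$ by at most $d$ and lowers $B_w$ by at most $(1+P)p(d)$. The claim follows from the uniform continuity of $V$ on the relevant compact set. ∎

### B. A Linear Feedback Scheme

**Lemma 2.** Let $a,v>1$ and
$$s=\frac{v-1}{2(a^2v-1)}.$$
For all $N,L\ge1$ there is a feedback scheme of length $N$ for $L$ messages, with no energy limit, whose energy $S=\sum_{n\le N}X_n^2$ has the following properties.

(i) The decision is correct whenever $S<a^{2N-2}/(4L^2)$.

(ii) For every message, $\mathbb E[e^{sS}]\le c\,v^{N/2}$, where $c$ depends only on $a$ and $v$.

(iii) If $a=e^{H/T}$ with $0<H,T<\infty$ and $V(T,H,B)>0$, then $v$ can be chosen so that $sB-\frac T2\log v\ge V(T,H,B)$.

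*Proof.* Put $b=1/(av)$ and $g=a-b$. Message $m$ sends $x_n(m)$, where
$$x_1(m)=m/L,\qquad x_{n+1}(m)=a\,x_n(m)-gY_n .$$
The decoder picks an $m$ minimizing $|x_N(m)|$. The numbers $x_N(m)$ are spaced $a^{N-1}/L$ apart, which proves (i).

For the true message, $X_{n+1}=bX_n-gZ_n$. Put $\omega=(1-1/v)/g^2$. Then $1-\omega g^2=1/v$ and $2s+v\omega b^2=\omega$, so a Gaussian integral gives
$$\mathbb E\big[e^{sX_n^2+\omega X_{n+1}^2/2}\,\big|\,X^n\big]=\sqrt v\;e^{\omega X_n^2/2}.$$
Iterating and using $|X_1|\le1$ proves (ii) with $c=e^{\omega/2}$.

For (iii) put $q=\sqrt{a^2-1}$ and $z=\sqrt{B/T}$. Since $V>0$, we have $z>q$. Hence the equation $a^2y^2-qzy-1=0$ has a root $y>1$. Take $v=y^2$. Then $v-1=qy(z-qy)$ and $a^2v-1=qzy$, so $2sz^2=(z-qy)^2+v-1$. Therefore
$$sB-\tfrac T2\log v=\tfrac T2(z-qy)^2+\tfrac T2(v-1-\log v).$$
This is the objective of (2) at this $v$. ∎

We always have $s<1/2$. Taking $a$ near 1 and $v$ large makes $s$ arbitrarily close to $1/2$.

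### C. Proof of Proposition 1

**Parameters.** Take a schedule $w$ with value greater than $E$. For an integer $k$ and $\delta>0$, put $t_j=j/k$ and
$$T_j=K-t_j,\qquad H_j=H_w(t_{j-1})+\delta,\qquad B_j=B_w(t_j)-\delta\qquad(1\le j\le k).$$
By uniform continuity we can fix $k$ and $\delta$ so that $V(T_j,H_j,B_j)>E$ for all $j$. Lemma 2(iii) gives parameters $a_j,v_j,s_j$ with
$$s_jB_j-\tfrac{T_j}2\log v_j>E.\tag{7}$$
For the flags, fix parameters $a,v$ whose $s$ is at least $\max_js_j$.

Let $r_j=H_w(t_{j-1})-H_w(t_j)$. The message is $W=(W_1,\dots,W_k)$, where $W_j$ takes $\lceil e^{\ell r_j}\rceil$ values. Thus $M\ge e^{\ell R}$.

**Phase I.** Each slot has length $\lfloor\ell/k\rfloor-1$. Its last $\lceil\sqrt\ell\rceil$ channel uses carry the flag, using Lemma 2 with $L=2$. The rest of slot $j$ carries $W_j$ with a block code of power
$$\rho_j=k\big(B_w(t_{j-1})-B_w(t_j)\big)+\delta .$$
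By Jensen's inequality, $p(kr_j)\le\rho_j-\delta$. Fact 1 therefore makes the block error probability exponentially small in $\ell$. The first $j$ block codewords together use energy at most $\ell(P-B_j)$.

**Phase II.** Both ends act on the flag as decoded by the receiver. If flag $j$ is decoded as "error", then $(W_j,\dots,W_k)$ is sent using Lemma 2 with parameters $a_j,v_j$ and length $\lfloor T_j\ell\rfloor$, and the code stops. There are at most $2^ke^{\ell(H_j-\delta)}$ such tuples. In all cases $\tau\le K\ell$.

**Error probability.** First run this scheme without an energy limit, and let $\mathcal G$ be the event that its total energy is at most $\ell P$. In the actual code, the transmitter falls silent at the first input that would violate (1). Driven by the same noise, the two systems agree on $\mathcal G$.

For large $\ell$, the threshold in Lemma 2(i) exceeds $\ell P$ for every flag and for Phase II. On $\mathcal G$ all of these are decoded correctly, and so $\hat W=W$.

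Suppose that Phase II starts after slot $j$ and $\mathcal G$ fails. Then the flags and Phase II together use energy more than $\ell B_j$. Lemma 2(ii) applies to each of them conditionally on the past. By Markov's inequality with parameter $s_j$, this event has probability at most
$$\exp\Big(-\ell s_jB_j+\tfrac{\ell T_j}2\log v_j+O(\sqrt\ell)\Big).$$
If Phase II never starts and $\mathcal G$ fails, the flags alone use more than $\ell B_k$. This has probability at most $\exp(-\ell s_kB_k+O(\sqrt\ell))$. By (7), $\Pr(\mathcal G^c)\le e^{-\ell E}$ for large $\ell$.

**Stopping time.** Phase II starts only if a block code errs or $\mathcal G$ fails. For some $\gamma>0$ and all large $\ell$, this has probability at most $e^{-\gamma\ell}$. Otherwise $\tau\le\ell-1$. So the code is a $(\gamma,K)$ AFLF code, and $\mathbb E[\tau]\le\ell-1+K\ell e^{-\gamma\ell}\le\ell$. ∎

### D. Proof of Proposition 2

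Write $\pi_n(m)=\Pr(W=m\mid\mathcal F_n)$. We use two elementary inequalities. First, any $\mathcal F_n$-measurable guess $\hat W$ satisfies
$$\Pr\big(\hat W=W,\ \pi_n(W)\le\theta\big)\le\theta.\tag{8}$$
Second, for equivalent probability measures $\mathsf Q,\mathsf Q'$ and any event $A$,
$$\mathsf Q(A)\ge e^{-\theta}\Big[\mathsf Q'(A)-\mathsf Q'\Big(\log\frac{d\mathsf Q'}{d\mathsf Q}>\theta\Big)\Big].\tag{9}$$

In the next two lemmas the encoder is deterministic and the prior $\pi_0$ is arbitrary. The energy is at most $\ell B$ for every message and every output sequence. The $o(1)$ terms are uniform over such encoders and priors.

**Lemma 3.** Let $0<T\le\infty$ and $\delta>0$. Let $N\le T\ell+1$ be finite, and put $S=\sum_{n\le N}X_n^2$. With probability $1-o(1)$, uniformly in $N$,
$$\frac1\ell\log\frac{\pi_N(W)}{\pi_0(W)}\le\frac T2\log\Big(1+\frac S{T\ell}\Big)+\delta .$$
For $T=\infty$ the first term on the right is read as $S/(2\ell)$.

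*Proof.* Let $f$ be the output density, and let $\phi_q$ be the density of $N$ independent $\mathcal N(0,1+q)$ variables, with $q\ge0$. Then
$$\log\frac{\pi_N(W)}{\pi_0(W)}=\log\frac{f(Y^N\mid W)}{\phi_q(Y^N)}+\log\frac{\phi_q(Y^N)}{f(Y^N)} .$$
By Markov's inequality, the last term exceeds $\delta\ell/3$ with probability at most $e^{-\delta\ell/3}$. The first term equals
$$\frac N2\Big[\log(1+q)-\frac q{1+q}\Big]+\frac S{2(1+q)}+\frac{\sum X_nZ_n}{1+q}-\frac{q\sum(Z_n^2-1)}{2(1+q)} .$$
Suppose $T$ is finite. The last two terms have mean zero and variance $O(\ell)$. The bracket is nonnegative, so we may replace $N$ by $T\ell$ at a cost $O(1)$. At $q=S/(T\ell)$ the first two terms then sum to $\frac{T\ell}2\log(1+S/(T\ell))$. A fixed finite grid of $q\in[0,B/T]$ approximates this value within $\delta\ell/3$. Chebyshev's inequality and a union bound over the grid finish the proof.

For $T=\infty$ take $q=0$. The only remaining fluctuation is $\sum X_nZ_n$, whose variance is at most $\ell B$ for every $N$. ∎

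The next lemma extends Fact 2 to nonuniform priors and to unlimited time.

**Lemma 4.** Let $H>0$, $B\ge0$ and $0<T\le\infty$. Suppose that $\max_m\pi_0(m)\le e^{-\ell H}$, and that the decision is made at an almost surely finite time $\tau\le T\ell$. Then the error probability is at least $\exp\big(-\ell(V(T,H,B)+o(1))\big)$.

*Proof.* Fix $0<H'<H$, and let $\tilde H'$ correspond to $(T,H')$. Let $v$ attain $V(T,H',B)$, with $v=1$ if $T=\infty$. Put
$$\mu=\min\Big\{1,\sqrt{2v\tilde H'/B}\Big\},$$
with $\mu=1$ if $B=0$. Let $N=\lfloor T\ell\rfloor$, or let $N$ be arbitrary if $T=\infty$. Let $\mathsf Q$ be the true law of $(W,Y^N)$, and let $\mathsf Q'$ be its law when the channel is $Y_n=\mu X_n+\sqrt v\,Z_n$.

After division by $\sqrt v$, the new channel has unit noise and input energy at most $2\ell\tilde H'$. By Lemma 3, with $\mathsf Q'$-probability $1-o(1)$ the $\mathsf Q'$-posterior of the true message is at most $e^{-\ell(H-H')/2}$. Let $A$ be the complement of $\{\tau\le N,\hat W=W\}$. By (8), $\mathsf Q'(A)=1-o(1)$.

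Under $\mathsf Q'$,
$$\log\frac{d\mathsf Q'}{d\mathsf Q}=\frac12\sum_{n\le N}\Big[\big(\sqrt vZ_n-(1-\mu)X_n\big)^2-Z_n^2-\log v\Big].$$
Apart from terms of mean zero and variance $O(\ell)$, this is at most
$$\tfrac12(1-\mu)^2\ell B+\tfrac N2(v-1-\log v)\le\ell\,V(T,H',B).$$
By (9), $\mathsf Q(A)\ge\exp\big(-\ell(V(T,H',B)+o(1))\big)$.

For finite $T$, $\mathsf Q(A)$ is the error probability. For $T=\infty$ all estimates are uniform in $N$, and $\mathsf Q(A)$ tends to the error probability as $N\to\infty$. Finally let $H'\uparrow H$. ∎

Now consider the codes of Proposition 2. All limits are taken along the given values of $\ell$. For $t\in[0,1]$ and $n=\lceil t\ell\rceil$, define
$$h(t)=-\frac1\ell\log\pi_n(W),\qquad b(t)=P-\frac1\ell\sum_{i\le n}X_i^2 .$$

**Lemma 5.** If $H>0$, $B\ge0$ and $V(K-t,H,B)<E$, then
$$\Pr\big(h(t)\ge H,\ b(t)\le B\big)\to0 .$$

*Proof.* Given $\mathcal F_n$, let $\mathcal S$ be the set of messages that have posterior at most $e^{-\ell H}$ and whose inputs along the observed outputs have used energy at least $\ell(P-B)$. The probability in question is $\mathbb E[\pi_n(\mathcal S)]$.

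Fix $\eta>0$, and choose $0<H'<H$ with $V(K-t,H',B)<E$. When $\pi_n(\mathcal S)\ge\eta$, condition further on $W\in\mathcal S$. For large $\ell$ the resulting prior is at most $e^{-\ell H'}$. The rest of the code has energy at most $\ell B$ and duration at most $(K-t)\ell$, the duration being zero if the code has already stopped. Lemma 4 gives
$$e^{-\ell E}\ge\eta\,\Pr\big(\pi_n(\mathcal S)\ge\eta\big)\,e^{-\ell(V(K-t,H',B)+o(1))}.$$
Hence $\Pr(\pi_n(\mathcal S)\ge\eta)\to0$ for every $\eta>0$. ∎

**A typical path.** We may assume $E>0$. Fix $0<E'<E$ and $0<\delta<R/3$. Choose $k$ with $\frac1{2k}\log(1+kP)\le\delta$. Put $t_j=j/k$, $h_j=h(t_j)$ and $b_j=b(t_j)$. With probability tending to one, the following hold for all $j=1,\dots,k$.

(a) $h_{j-1}-h_j\le\frac1{2k}\log\big(1+k(b_{j-1}-b_j)\big)+\delta/k$.

(b) If $h_j\ge\delta$, then $V(K-t_j,\min\{h_j,R\},b_j)>E'$.

(c) If $\tau\le\ell$, then $h_k\le\delta$.

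Statement (a) is Lemma 3, applied conditionally on the past. For (b), the set
$$\{(H,B)\in[\delta,R]\times[0,P]:V(K-t_j,H,B)\le E'\}$$
is compact. By continuity it is covered by finitely many quadrants $\{H>H_i,\ B<B_i\}$ with $H_i>0$ and $V(K-t_j,H_i,B_i)<E$, and Lemma 5 applies to each. By (8), statement (c) fails with probability at most $e^{-\ell E}+e^{-\ell\delta}$.

Since $\Pr(\tau\le\ell)\ge\eta_0$, some sample path satisfies (a), (b) and $h_k\le\delta$.

**The schedule.** On this path define
$$w_0(t)=\tfrac12\log\big(1+k(b_{j-1}-b_j)\big)\quad\text{for }t\in(t_{j-1},t_j],\qquad r(t)=\int_0^tw_0 .$$
Then $P-\int_0^{t_j}p(w_0)=b_j$, and $r$ grows by at most $\delta$ in each slot. Since $h_0\ge R$, statement (a) gives $h_j\ge R-r(t_j)-\delta$. In particular $r(1)\ge R-2\delta$.

Let $t^*$ be the first time with $r(t^*)=R-3\delta$. Let $w$ equal $w_0$ up to $t^*$ and zero afterwards. This is a schedule of rate $R-3\delta$. If $t\le t^*$ and $t\in[t_{j-1},t_j]$, then
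$$\min\{h_j,R\}\ge R-r(t)-2\delta=H_w(t)+\delta,\qquad b_j\le B_w(t).\tag{10}$$
By (b) and the monotonicity of $V$, we get $V(K-t,H_w(t),B_w(t))>E'$. For $t\ge t^*$ this quantity is constant, equal to $B_w(t^*)/2$.

Hence $F_K(R-3\delta)\ge E'$. Let $\delta\downarrow0$, using Lemma 1(iii), and then let $E'\uparrow E$. ∎

### E. Proof of Theorem 1

The first identity follows from Propositions 1 and 2. Proposition 1 and Lemma 1(ii) give $\mathcal E_{\rm VLF}\ge\sup_{K<\infty}F_K=F_\infty$.

Conversely, take VLF codes with exponent $E$, and put $\ell'=\lceil(1+\delta)\ell\rceil$. Markov's inequality gives $\Pr(\tau\le\ell')\ge\delta/(1+\delta)$, and the energy is at most $\ell'P$. Proposition 2, with nominal length $\ell'$ and $K=\infty$, yields
$$\frac E{1+2\delta}\le F_\infty\Big(\frac R{1+2\delta}\Big).$$
Let $\delta\downarrow0$ and use Lemma 1(iii). ∎

### F. Proof of Theorem 2

For $E>0$, the condition $V(\infty,H,B)\ge E$ is equivalent to
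$$B\ge\beta_E(H):=2\big(\sqrt E+\sqrt H\big)^2 .$$
The function $\beta_E$ is concave. Below, $p$, $\psi$ and $J$ are evaluated at $u$ unless another argument is shown.

**Motion along the boundary.** The ratio $\psi(u)/u$ increases from $0$ to $\infty$. So $G(u)=Eu^2/\psi^2$ is a decreasing bijection of $(0,\infty)$. Since $p=2(u+\psi)$,
$$\beta_E(G(u))=\frac{Ep^2}{2\psi^2},\qquad \beta_E'(G(u))=\frac pu .$$
Transmission at rate $u$ costs energy $p/u$ per nat. A transmitter that starts on the curve $B=\beta_E(H)$, and uses rate $G^{-1}(H)$ when $H$ nats remain, therefore stays on the curve. Starting from $H=G(u)$, it finishes in time
$$\int_u^\infty\frac{-G'(x)}x\,dx=E\Lambda(u),\qquad \Lambda(u):=\frac u{\psi^2}-J,$$
by integration by parts. In particular $\Lambda>0$ and $\Lambda'<0$.

**The root $u_*$.** Put $\Pi(u)=p^2/(2\psi^2\Lambda)$. The equation in the theorem is $\Pi(u)=P$. The energy balance of the boundary motion reads
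$$\Pi(u)\Lambda(u)=2+\int_u^\infty p(x)\big(-\Lambda'(x)\big)\,dx .$$
Hence $\Pi>p$, and $\Pi'=(p-\Pi)\Lambda'/\Lambda>0$. As $u\downarrow0$ we have $\psi\sim u^2$ and $J\sim1/(3u^3)$, so $\Pi(u)\sim3u$. Thus the root exists, is unique, and is less than $C$.

**Part (i).** Let $R\le R_*$ and $E=(\sqrt{P/2}-\sqrt R)^2$. Since $R_*<P/2$, we have $\beta_E(R)=P$. Write $R=G(u)$. Then $R/P=2u^2/p^2$, which decreases in $u$, so $u\ge u_*$. The boundary motion finishes in time $E\Lambda(u)=P/\Pi(u)\le1$. Followed by silence, it is a schedule with value $E$. The matching upper bound is the case $t=0$ of (3).

**Part (ii), lower bound.** Let $u_*\le u<C$, $E=E(u)$ and $R=R(u)$. By (4), the inequality $E\Lambda(u)\le1$ is equivalent to $P\le\Pi(u)$, which holds. Use rate $u$ for time $1-E\Lambda$, and then follow the boundary motion from $H_0:=G(u)$. By (4),
$$u(1-E\Lambda)+H_0=R,\qquad p\,(1-E\Lambda)+\beta_E(H_0)=P .$$
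So this is a schedule of rate $R$. Its first part moves along the tangent to $\beta_E$ at $H_0$, which lies above $\beta_E$. Its value is therefore $E$.

The schedule ends with energy $2E$ left, so $p(R)\le P-2E$ by Jensen's inequality, and $R<C$. Also $R(u_*)=R_*$ and $R(u)\to C$ as $u\uparrow C$. Hence $R(u)$ takes every value in $[R_*,C)$.

**Part (ii), upper bound.** For $0<H\le R$, let $\bar u(H)=\max\{u,G^{-1}(H)\}$ be the rate used by the schedule above when $H$ nats remain. Define
$$\bar\beta(H)=2E+\int_0^H\frac{p(\bar u(x))}{\bar u(x)}\,dx,\qquad \lambda(H)=\frac1{\bar u\,p'(\bar u)-p(\bar u)},\qquad\lambda(0)=0 .$$
Then $\bar\beta=\beta_E$ on $[0,H_0]$, $\bar\beta(R)=P$ and $\int_0^RdH/\bar u(H)=1$. The function $\lambda$ is continuous, strictly increasing on $[0,H_0]$, and constant on $[H_0,R]$.

Let $w$ be any schedule of rate $R$. Let $t(H)$ be the first time at which $H_w=H$, and put $t_0=t(0)$. The function
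$$\Delta(t)=B_w(t)-\bar\beta(H_w(t))$$
is absolutely continuous, and $\Delta(0)=0$. Evaluate $\bar u$ and $\lambda$ at $H_w(t)$. Convexity gives $p(w)\ge p(\bar u)+p'(\bar u)(w-\bar u)$. So, for almost every $t<t_0$,
$$-\lambda\,\Delta'(t)=\lambda\Big(p(w)-\frac{p(\bar u)}{\bar u}\,w\Big)\ge\frac w{\bar u}-1 .$$
The right side integrates over $[0,t_0]$ to $1-t_0\ge0$. Integrate the left side by parts. The boundary terms vanish, because $\Delta=0$ at time $0$ and $\lambda=0$ at time $t_0$. Changing the variable from $t$ to $H$, we obtain
$$\int_0^{H_0}\big[B_w(t(H))-\beta_E(H)\big]\,d\lambda(H)\le0.\tag{11}$$
If $w$ had value $E'>E$, the integrand would be at least $\beta_{E'}(H)-\beta_E(H)>0$, contradicting (11). Hence $F_\infty(R)=E$, and Theorem 1 completes the proof. ∎

### G. Proof of Theorem 3

By Theorem 1, the upper bound is Lemma 1(ii). For the lower bound, Lemma 1(i) gives
$$V(K-t,H,B)\le V(\infty,H+H^2/K,B).\tag{12}$$

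If $R\le R_*$, take $t=0$. For a suitable $c_1>0$ and all $K>1$,
$$F_K(R)\le\Big(\sqrt{P/2}-\sqrt{R+R^2/K}\Big)_+^2\le F_\infty(R)-\frac{c_1}K .$$

If $R>R_*$, use the notation of Appendix F, with $E=F_\infty(R)$. Let $w$ have value $E'>0$ in the problem with deadline $K$. Then $E'\le E$. By (12),
$$B_w(t(H))\ge\beta_{E'}(H+H^2/K)\ge\beta_{E'}(H)+2H^2/K .$$
For $H\le H_0$ we also have
$$\beta_E(H)-\beta_{E'}(H)\le2(E-E')\big(1+2\sqrt{H_0/E}\big).$$
Inequality (11) holds for every schedule of rate $R$. Substituting these two bounds into it gives
$$E-E'\ge\frac1K\cdot\frac{\int_0^{H_0}H^2\,d\lambda(H)}{\big(1+2\sqrt{H_0/E}\big)\,\lambda(H_0)} .$$
The second factor is positive and depends only on $R$ and $P$. Take $c_1$ to be the smaller of this factor and $E$, which also covers schedules of value zero. ∎

### H. Proof of Theorem 4

**Achievability.** Fix a small $\delta>0$ and put $B=P-p(R)-2\delta$. Send the message in $\ell-2$ uses with a code from Fact 1 of power $p(R)+\delta$. Then send $\sqrt{\ell B}$ if it was decoded correctly, and $-\sqrt{\ell B}$ otherwise. The receiver accepts and stops if this output is at least $(\sqrt B-\delta)\sqrt\ell$.

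For large $\ell$, the energy used so far is at most $P(\ell-1)$. Rejection has exponentially small probability. A wrong message is accepted with probability at most $\exp(-\ell(2\sqrt B-\delta)^2/2)$.

After a rejection, resend the message in $N=\lfloor(K-1)\ell\rfloor$ uses by Lemma 2, tuned to the triple $(K-1,\,R+\delta,\,(K-1)P)$. The transmitter falls silent if this phase would use energy more than $NP$. By Lemma 2 and Markov's inequality, this phase has error exponent at least $V(K-1,R+\delta,(K-1)P)$.

The code satisfies (6), and it is both an AFLF code and a VLF code. Letting $\delta\downarrow0$ gives the exponent
$$\min\big\{2(P-p(R)),\ V(K-1,R,(K-1)P)\big\}.$$
By Lemma 1(i), the second term tends to infinity with $K$.

**Converse.** Suppose that codes satisfying (6) have exponent $E>0$ and $\Pr(\tau\le\ell)\ge\eta_0>0$ for infinitely many $\ell$. Consider only the first $\ell$ channel uses, and replace by zero any input that would take the energy above $\ell P$. On almost every output sequence with $\tau\le\ell$, no message's inputs change. Probabilities of events inside $\{\tau\le\ell\}$ are therefore unchanged.

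Statements (a) and (c) of Appendix D still hold, and they alone were used to derive (10). Apply (10) at $t=t^*$, together with Jensen's inequality. Outside an event of vanishing probability, if $\tau\le\ell$ then some $j$ satisfies
$$h_j\ge\delta,\qquad b_j\le B:=P-p(R-3\delta).$$

Let $\mathcal S$ be the set in the proof of Lemma 5, for time $t_j$ and thresholds $(\delta,B)$. There are a fixed $j$ and $\eta>0$ such that, for infinitely many $\ell$,
$$\Pr\big(\tau\le\ell,\ \hat W=W\in\mathcal S\big)\ge2\eta .$$
Put $n=\lceil t_j\ell\rceil$ and $D_m=\{\tau\le\ell,\hat W=m\}$. Let $\mathsf Q_m$ be the law of the remaining outputs, given $\mathcal F_n$ and $W=m$. With probability at least $\eta$, the past satisfies
$$\sum_{m\in\mathcal S}\pi_n(m)\,\mathsf Q_m(D_m)\ge\eta .$$
For such a past, $\pi_n(\mathcal S)\ge\eta$, and $\mathsf Q_m(D_m)\ge\eta$ for some $m\in\mathcal S$.

Take any other $m'\in\mathcal S$. Along every output sequence, the differences $d_i$ between the remaining inputs of $m$ and $m'$ satisfy $\sum d_i^2\le4\ell B$. Under $\mathsf Q_m$,
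$$\log\frac{d\mathsf Q_m}{d\mathsf Q_{m'}}=\frac12\sum d_i^2+\sum d_iZ_i .$$
By (9) and Chebyshev's inequality, $\mathsf Q_{m'}(D_m)\ge\frac\eta2e^{-\ell(2B+\delta)}$ for large $\ell$. Summing over $m'$ and averaging over the past gives
$$e^{-\ell E}\ge\eta\,\big(\eta-e^{-\ell\delta}\big)\,\frac\eta2\,e^{-\ell(2B+\delta)} .$$
Letting $\ell\to\infty$ and then $\delta\downarrow0$ yields $E\le2(P-p(R))$.

This covers AFLF codes. It used only errors inside $\{\tau\le\ell\}$, so it also covers errors-and-erasures codes of length $\ell$ and energy $\ell P$. For VLF codes, apply it with nominal length $\lceil(1+\delta)\ell\rceil$, as in Appendix E. ∎
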